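# Episode Complexity of Curvature and Newton Gain in Policy Gradient with Gaussian Parameter Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Newton PGPE improves a Gaussian distribution over $d$ policy parameters by means of the Hessian of the expected return, and its finite sample analysis asks for order $d^2/\epsilon^2$ episodes. We determine how far this cost can be reduced for two numbers that govern a Newton iteration: the positive part of the largest Hessian eigenvalue, and the gain that the quadratic model predicts within one standard deviation. We assume a fixed covariance and arbitrary bounded returns, and measure the additive error $\epsilon$ in normalized units. The worst-case number of episodes has order $d/\epsilon^2$ with on-policy samples, $\min\{d,\epsilon^{-2}\}/\epsilon^2$ with one freely designed batch, and $1/\epsilon^2$ with sequentially chosen parameters, the last two up to powers of $\log(1/\epsilon)$. Thus, in any dimension, both numbers are almost as cheap as the expected return itself. Finding a step that attains the predicted gain to within $\epsilon$ takes order $d/\epsilon^2$ episodes under all three protocols.**

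## I. Introduction

Policy Gradients with Parameter-based Exploration (PGPE [2]) draws the parameters of a controller from an upper-level distribution and adapts that distribution to the observed returns. With a Gaussian distribution, the objective is smooth however irregular the return may be. Manganini, Pirotta, Restelli and Bascetta [1] used this fact to define Newton PGPE. For an isotropic Gaussian, their Theorem IV.4 estimates the whole Hessian to accuracy $\epsilon$, with confidence $1-\delta$, from order $d^2/(\epsilon^2\delta)$ episodes.

Before taking a step, a Newton method needs much less than the whole matrix. It needs to know whether the Hessian has a positive eigenvalue, since the convergence guarantees invoked in [1] assume negative definiteness and the usual repair shifts the spectrum [3]. It also needs to know how much gain the quadratic model predicts, since this is the usual stopping criterion.

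We give matching lower and upper bounds for both questions, up to logarithms of the accuracy, for bounded returns and a fixed covariance. No estimator based on the data set of [1] can avoid a factor $d$. A correlated batch can replace this factor by about $\epsilon^{-2}$, and by nothing smaller. Our main construction shows that sequential sampling removes it up to logarithms, even though the learner then has far too few episodes to find a good direction.

The Hessian estimators of [1], [4], [5] reconstruct a matrix, at a cost that grows with $d$. Dimension-free estimates of low-degree Hermite quantities are known in property testing. For example, [6] and [7] estimate inner products of smoothed gradients with polynomially many queries in $1/\epsilon$. To our knowledge, the rate for the largest Hessian eigenvalue was not known.

The closest results concern a matrix $A$ accessed through exact products $u^TAv$. Needell, Swartworth and Woodruff [8] test semidefiniteness to accuracy $\epsilon\|A\|_F$ with $\tilde\Theta(\epsilon^{-2})$ adaptive or $\tilde\Theta(\epsilon^{-4})$ non-adaptive queries. Swartworth and Woodruff [9] estimate all eigenvalues with $O(\epsilon^{-4})$ queries. Our one-batch bounds transfer [9] and the spiked-matrix argument of Li and Woodruff [10] to bounded returns. Our other lower bounds use standard second-moment and Fano arguments.

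The adaptive method of [8] does not transfer in this way. Returns give access to the quadratic form of the Hessian only at typical Gaussian points, and a power iteration leaves those points as it converges. We instead build an iteration that remains typical if no eigenvalue exceeds a threshold. Otherwise, for a suitable threshold, it would grow exponentially, which boundedness forbids. The response of the system must then become nonlinear, and this is the event we detect.

Several ingredients are borrowed: Pisier's projection onto one Hermite degree [11], linearity testing [12], linear combinations of unitary evolutions [13], Levin's allocation of samples across scales [14], and the bordered matrix of Rendl and Wolkowicz [15].

Section III states the results. Section IV proves the lower bounds, and Section V constructs the dimension-free estimators.

## II. Preliminaries

### A. Gaussian PGPE

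Fix the upper-level distribution $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, with $\Sigma\succ0$. As in [1, Sec. IV-B], only the mean is tuned and all returns lie in a known bounded interval. We rescale this interval to $[-1,1]$.

An *episode at* $x$ runs the controller with parameters $\mu+\Sigma^{1/2}x$, independently of the past. It yields a return $Y\in[-1,1]$ with mean $f(x)$. We only assume that $f$ is measurable. With $x\sim\mathcal N(0,I)$, the gradient and Hessian of the objective $s\mapsto\mathbb Ef(s+x)$ at zero are
$$g=\mathbb E[xf(x)],\qquad H=\mathbb E[(xx^T-I)f(x)].$$
The Hermite components of $f$ of degrees one and two are $g^Tx$ and $\frac12(x^THx-\operatorname{tr}H)$. Bessel's inequality and $\mathbb E|x_1^2-1|<1$ give
$$|g|\le1,\qquad\|H\|\le1,\qquad\|H\|_F^2\le2.\tag{1}$$

For a symmetric matrix $A$, write $\lambda^+(A)=\max\{\lambda_{\max}(A),0\}$. We study the *curvature* $\lambda^+=\lambda^+(H)$ and the *Newton gain*
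$$\Gamma=\max_{|s|\le1}q(s),\qquad q(s)=g^Ts+\tfrac12s^THs.$$
If $H\prec0$ and the Newton step $-H^{-1}g$ has length at most one, that step is the maximizer.

### B. Sampling protocols

We consider three ways of choosing the points $x_1,\dots,x_N$.

- *On-policy:* they are independent standard Gaussians, as in [1].
- *One batch:* they have any joint law, but are chosen before any episode is observed. This covers importance sampling and antithetic or orthogonal designs.
- *Sequential:* each point may depend on all earlier episodes.

The *complexity* of a task is the least $N$ for which some learner succeeds with probability $2/3$ on every problem of the above form. The letters $c,C$ denote positive universal constants. A tilde hides powers of $\log(1/\epsilon)$ and nothing that depends on $d$.

## III. Episode Complexity

**Theorem III.1.** *There are universal constants $\epsilon_0,d_0$ such that, in the setting of Section II with $0<\epsilon\le\epsilon_0$ and $d\ge d_0$, the complexities are as follows.*

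| Protocol | Estimate $\lambda^+$, or $\Gamma$, within $\epsilon$ | Find $s$ in the unit ball with $q(s)\ge\Gamma-\epsilon$ |
|---|---|---|
| On-policy | $\Theta(d/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| One batch | $\tilde\Theta(\min\{d,\epsilon^{-2}\}/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| Sequential | $\tilde\Theta(1/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |

*The upper bounds use only the returns and hold for every $d$. The lower bounds lose no logarithm and allow the learner to see whole trajectories.*

Taking medians raises the confidence of the estimates to $1-\delta$ at a further cost factor $O(\log(1/\delta))$. Below, $\epsilon$ is always sufficiently small, and $o(1)$ refers to $\epsilon\to0$, uniformly in $d$ and $f$.

All the bounds $O(d/\epsilon^2)$ are attained by the estimators of [1],
$$\hat g=\frac1N\sum_iY_ix_i,\qquad\hat H=\frac1N\sum_iY_i(x_ix_i^T-I).$$
For a unit vector $u$, the variables $Yu^Tx$ and $Y((u^Tx)^2-1)$ have bounded subexponential norms. Bernstein's inequality and a $1/4$-net of size $9^d$ [16] give $|\hat g-g|,\|\hat H-H\|\le\epsilon/3$ with probability $0.9$ when $N\ge Cd/\epsilon^2$. The estimated model is then within $\epsilon/2$ of $q$ on the unit ball.

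For the remaining upper bounds it suffices to treat $\lambda^+$.

**Lemma III.2.** *In the one-batch and sequential protocols, estimating $\Gamma$ within $\epsilon$ reduces to $O(\log(1/\epsilon))$ return-based estimates of curvature in dimension $d+1$, each with accuracy $c\epsilon/\log(1/\epsilon)$ and failure probability $c/\log(1/\epsilon)$.*

*Proof.* Put
$$H_\alpha=\begin{pmatrix}\alpha&g^T\\g&H\end{pmatrix},\qquad\phi(\alpha)=2\lambda^+(H_\alpha)-\alpha.$$
Evaluating the quadratic form of $H_\alpha$ at $(1,s)$ shows that $2\Gamma\le\phi(\alpha)$.

Conversely, a maximizer $s$ of $q$ satisfies $(tI-H)s=g$, $tI\succeq H$ and $t(1-|s|^2)=0$ for some $t\ge0$ [3, Thm. 4.1]. Hence $2\Gamma=g^Ts+t$. For $\alpha=t-g^Ts$,
$$tI-H_\alpha=[-s,\ I]^T(tI-H)[-s,\ I]\succeq0,$$
so $\phi(\alpha)\le2\Gamma$. Thus $\min\phi=2\Gamma\le3$. Since $\phi(\alpha)\ge|\alpha|$, the minimum is attained in $[-3,3]$.

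For such $\alpha$, the matrix $H_\alpha/8$ is the Hessian associated with the return
$$\tfrac18\Big[Y\big(1+\sqrt{\pi/2}\,\operatorname{sign}x_0\big)-\alpha\sqrt e\cos x_0\Big]\in[-1,1]$$
at $(x_0,x)$. This return uses one episode at $x$ whatever $\alpha$ is, so in the one-batch protocol all data sets can be collected in advance.

The function $\phi$ is convex and 1-Lipschitz. Apply ternary search using values accurate to $\epsilon'$. By convexity, each step raises the minimum over the retained interval by at most $2\epsilon'$. So $O(\log(1/\epsilon))$ steps with $\epsilon'=c\epsilon/\log(1/\epsilon)$ suffice. ∎

## IV. Lower Bounds

Every measurable $f:\mathbb R^d\to[-1,1]$ arises from a one-step decision process. The controller plays its parameter vector as the action, and the reward is $\pm1$ with mean $f$. In this process a trajectory reveals nothing beyond its return.

### A. Rank-one Hessians

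For a unit vector $u$, let
$$f_u(x)=10\epsilon\,(e^{-1/2}-\cos u^Tx).$$
Then $g=0$ and $H=\lambda uu^T$ with $\lambda=10e^{-1/2}\epsilon>6\epsilon$, so $\Gamma>3\epsilon$. An accurate estimate of either quantity therefore distinguishes $f_u$ from the zero function.

*Sequential estimation.* Each episode contributes at most $\sup f_u^2\le400\epsilon^2$ to the Kullback–Leibler divergence of the transcript under $f_u$ from that under zero. Pinsker's inequality gives $N\ge c/\epsilon^2$.

*On-policy estimation.* Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $v$ be an independent copy. We have
$$\mathbb E_x[f_uf_v]=100\epsilon^2e^{-1}(\cosh u^Tv-1)\le100\epsilon^2(u^Tv)^2.$$
When $200N\epsilon^2<d$, the $\chi^2$-divergence of the mixture from the law under zero satisfies
$$1+\chi^2=\mathbb E_{u,v}(1+\mathbb E_x[f_uf_v])^N\le(1-200N\epsilon^2/d)^{-1/2}.$$
Distinguishing the two laws thus requires $N\ge cd/\epsilon^2$.

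*Finding the step.* Choose $e^{cd}$ unit vectors whose pairwise inner products are at most $1/4$ in absolute value. A successful step for $f_u$ has $(u^Ts)^2>2/3$. Two distinct vectors of the family satisfy $(u^Ts)^2+(v^Ts)^2\le5/4$, so the step identifies $u$. Under any protocol, the mutual information between a uniform $u$ and the transcript is at most $400N\epsilon^2$. Fano's inequality gives $N\ge cd/\epsilon^2$.

### B. One batch

We embed a matrix into a bounded return. Suppose $2k\le d$. Let $a,b\in\mathbb R^k$ be the first two blocks of $x$, and let $\bar a,\bar b$ be their normalizations, with $\bar0=0$. Put $\Psi(t)=\mathbb E\operatorname{sign}(t+\xi)$ for $\xi\sim\mathcal N(0,1)$.

**Lemma IV.1.** *For $f(x)=\Psi(\bar a^TA\bar b)$, we have $g=0$ and $\lambda^+\le\|A\|/k$. If $\|A\|_F\le k/9$, then also $\lambda^+\ge\|A\|/(7k)$.*

*Proof.* After rotating the two blocks, $A$ is diagonal with entries $\sigma_i\ge0$. Since $f$ is odd in each block, $g=0$ and the only nonzero blocks of $H$ are $\mathbb E[ab^Tf]$ and its transpose. Flipping the signs of $a_i$ and $b_i$ together shows that this block is diagonal.

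Write $t=\bar a_i\bar b_i$ and $y=\sum_{j\ne i}\sigma_j\bar a_j\bar b_j$. Flipping $a_i$ alone and applying the mean value theorem, the $i$-th entry is
$$(\mathbb E|a|)^2\,\mathbb E[t\Psi(y+\sigma_it)]=\sigma_i(\mathbb E|a|)^2\,\mathbb E[t^2\Psi'(y')],$$
where $|y'|\le|y|+\sigma_i|t|$. We have $2k/\pi\le(\mathbb E|a|)^2\le k$, $\mathbb Et^2=k^{-2}$ and $0<\Psi'\le1$. This proves the upper bound.

For the lower bound, $\mathbb Ey'^2\le2\|A\|_F^2/k^2<1/36$ and $\mathbb Et^4\le9k^{-4}$. By Cauchy–Schwarz, $\mathbb E[t^2;\,|y'|>1]\le k^{-2}/2$. Finally, $\Psi'\ge0.48$ on $[-1,1]$, and $0.48/\pi>1/7$. ∎

Take $k=\min\{\lfloor d/2\rfloor,\lfloor(18\epsilon)^{-2}\rfloor\}$, which is large by the choice of $d_0$ and $\epsilon_0$. Let $W\in\mathbb R^{k\times k}$ and $u,v\in\mathbb R^k$ have independent standard Gaussian entries. We compare two priors:
$$A=\epsilon\sqrt k\,(W+X),\qquad X=0\quad\text{or}\quad X=120\,uv^T/\sqrt k.$$
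With probability $0.99$, we have $\|W\|\le3\sqrt k$, $\|W+X\|_F\le2k$ and $|u||v|\ge k/2$. Lemma IV.1 then gives $\lambda^+\le3\epsilon$ under the first prior and $\lambda^+>8\epsilon$ under the second. In both cases $\Gamma=\lambda^+/2$. A successful estimator therefore forces total variation distance at least $0.3$ between the two laws of the data.

Condition on the design. Reveal to the learner the numbers $\bar a_i^TA\bar b_i+\xi_i$, with independent standard Gaussian $\xi_i$, whose signs are the returns. Given $X$, these numbers have law $\mathcal N(\mathcal AX,I+\mathcal A\mathcal A^T)$, where the linear map $\mathcal A$ has $N$ rows of norm at most $\epsilon\sqrt k$. Set
$$M=\mathcal A^T(I+\mathcal A\mathcal A^T)^{-1}\mathcal A.$$
Then $0\preceq M\preceq I$, and hence $\|M\|_F^2\le\operatorname{tr}M\le N\epsilon^2k$.

View $V=120\,MX/\sqrt k$ as a $k\times k$ matrix. Since $u\otimes v$ is isotropic,
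$$\mathbb E\|V\|_F^2\le120^4N\epsilon^2/k.$$
If $N\le ck/\epsilon^2$, the event $\|V\|_F^2\le10^{-3}$ has probability at least $0.999$. Condition the prior of $X$ on this event.

Under the first law, the likelihood ratios for $X$ and for $X'=120u'v'^T/\sqrt k$ have inner product $\exp\langle X',MX\rangle=\exp(u'^TVv')$. For unconditioned $u',v'$, its expectation is
$$\det(I-V^TV)^{-1/2}\le(1-\|V\|_F^2)^{-1/2}.$$
The conditioned mixture thus has $1+\chi^2\le0.999^{-5/2}$. Undoing the conditioning, the total variation distance is below $0.03$. This proves $N\ge c\min\{d,\epsilon^{-2}\}/\epsilon^2$.

## V. Dimension-Free Estimation

Throughout this section,
$$L=\lceil4\log_2(1/\epsilon)\rceil,\qquad\eta=\epsilon^{12}.$$

### A. Isolating the quadratic part

Call a function *$B$-observable* if, for each argument, one episode and private randomness produce a variable in $[-B,B]$ whose mean is the value of the function. A linear combination of $B$-observable functions with total absolute weight $K$ is $KB$-observable: sample one term and reweight it. For $|\rho|\le1$, the operator
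$$T_\rho\varphi(x)=\mathbb E\varphi(\rho x+\sqrt{1-\rho^2}\,\xi),\qquad\xi\sim\mathcal N(0,I),$$
preserves $B$-observability. It multiplies the Hermite component of degree $i$ by $\rho^i$.

**Lemma V.1** (after [11]). *Let $\varphi$ be $B$-observable and $j\in\{1,2\}$. There is a $CL^jB$-observable function $\Pi_j\varphi$ within $\eta B$, in Gaussian mean-square norm, of the degree-$j$ component of $\varphi$.*

*Proof.* By V. Markov's coefficient inequality, the coefficient of $\rho^j$ in a polynomial of degree at most $4L$ is at most $(8L)^j$ times its supremum on $[-\frac12,\frac12]$. The Hahn–Banach theorem gives a signed measure $\nu$ on this interval, of total variation at most $(8L)^j$, with $\int\rho^i\,d\nu=\mathbf 1\{i=j\}$ for $i\le4L$. Its higher moments are at most $(8L)^j2^{-4L}\le\eta$ in absolute value. Take $\Pi_j\varphi=\int T_\rho\varphi\,d\nu$. ∎

Define
$$F(a,b)=\Pi_2f\Big(\frac{a+b}{\sqrt2}\Big)-\Pi_2f\Big(\frac{a-b}{\sqrt2}\Big).$$
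This function is odd in $b$ and is $B$-observable, where from now on $B=CL^2$. For independent standard Gaussians $a,b$,
$$\mathbb E\big(F(a,b)-a^THb\big)^2\le4\eta^2.\tag{2}$$

### B. One batch

Let $k=\lceil CB^2/\epsilon^2\rceil$. If $d\le k$, use the on-policy estimator. Otherwise draw independent standard Gaussians $a_1,\dots,a_k$, and set
$$S_{ij}=a_i^THa_j/k,\qquad S^0=S-(\operatorname{tr}S/k)I.$$
Theorem 1 of [9] states that, with probability $3/5$, the eigenvalues of $S^0$, padded with zeros and sorted, are within $C\|H\|_F/\sqrt k$ of those of $H$.

Observe $F(a_i,a_j)/k$ once for each $i<j$, and arrange the results in a symmetric matrix $\hat S$ with zero diagonal. The difference $\hat S-S^0$ has three parts:

- conditionally independent centered noise, of norm $O(B/\sqrt k)$ with probability $0.99$ [16, Sec. 4.4];
- a bias, of expected squared Frobenius norm at most $4\eta^2$ by (2);
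- a diagonal matrix, of expected squared Frobenius norm at most $2\|H\|_F^2/k$.

Hence $|\lambda^+(\hat S)-\lambda^+|\le\epsilon$ with probability $0.55$. A median of independent copies gives the bound $O(k^2)=\tilde O(\epsilon^{-4})$.

### C. The linearity defect

The rest of the section treats the sequential protocol. Adaptive queries need not be Gaussian, so (2) cannot be applied to them directly. We introduce a quantity that the learner can measure and that controls the resulting error.

Let $G(a)=\mathbb E_b[bF(a,b)]$ and $Q(a)=|G(a)-Ha|^2$. By (2) and Bessel's inequality, $\mathbb EQ\le4\eta^2$. Put $F_j(\cdot,b)=T_{2^{-j}}F(\cdot,b)$ and $G_j=T_{2^{-j}}G$. Define the *defect* and the *residual* by
$$D(x)=\sum_{j=1}^{2L}|G_j(x)-2G_{j+1}(x)|,\qquad R(a)=\sum_{j=1}^{2L+1}\big(T_{2^{-j}}Q(a)\big)^{1/2}.$$
The defect would vanish if $G$ were linear. At a standard Gaussian point, $\mathbb ER=O(L\eta)$.

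**Lemma V.2.** *If $|x-a|\le1$, then $D(x)\le6R(a)$. If $|x-a|\le2^{2L}$, then*
$$|2G_1(x)-Hx|\le4(1+|x-a|)\,(D(x)+R(a)).$$

*Proof.* Let $\rho=2^{-j}$ with $j\ge1$ and $\rho|x-a|\le1$. The likelihood ratio of $\mathcal N(\rho x,(1-\rho^2)I)$ to $\mathcal N(\rho a,(1-\rho^2)I)$ has second moment at most $e^{4/3}<4$. By Cauchy–Schwarz,
$$|G_j(x)-2^{-j}Hx|\le2\big(T_{2^{-j}}Q(a)\big)^{1/2}.\tag{3}$$
Summing over $j$ gives the first claim.

For the second, take the least $J\ge1$ with $2^J\ge|x-a|$, so that $2^J\le2(1+|x-a|)$. Apply (3) to the last term of
$$2G_1(x)-Hx=\sum_{1\le j<J}2^j\big(G_j(x)-2G_{j+1}(x)\big)+2^J\big(G_J(x)-2^{-J}Hx\big).\qquad∎$$

**Lemma V.3.** *Let $\bar D$ be the average defect of a given finite list of points. For a fixed $c>0$, one can distinguish $\bar D\le6\epsilon^6$ from $\bar D\ge c\epsilon L^{-6}$ with $\tilde O(\epsilon^{-2})$ episodes and error probability $o(1)$.*

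*Proof.* Draw $x$ uniformly from the list, $j$ uniformly from $\{1,\dots,2L\}$, and $v\sim\mathcal N(0,I)$. The function $\varphi=F_j(x,\cdot)-2F_{j+1}(x,\cdot)$ is $3B$-observable. Its linear component is $v\mapsto v^T(G_j(x)-2G_{j+1}(x))$. By Lemma V.1, for a suitable $B'=CL^3$, the function $\chi(x,j,v)=\Pi_1\varphi(v)/B'$ is 1-observable, and
$$\Big|\,\mathbb E|\chi|-\sqrt{2/\pi}\,\frac{\bar D}{2LB'}\Big|\le\eta.$$
With $\alpha=\epsilon L^{-11}$, it is enough to distinguish $\mathbb E|\chi|\le\alpha^2$ from $\mathbb E|\chi|\ge\alpha$.

Let $J=\lceil\log_2(2/\alpha)\rceil$. For each $i=1,\dots,J$, draw $\lceil J^22^{-i}/\alpha\rceil$ arguments and average $C4^iJ$ observations at each. The total cost is $O(J^3/\alpha^2)$. By Hoeffding's inequality, with probability $1-o(1)$ every average is within its tolerance $2^{-i}/4$ of the true value. Declare the defect large if some average at level $i$ exceeds $2^{-i}/2$ in absolute value.

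If $\mathbb E|\chi|\le\alpha^2$, Markov's inequality bounds the expected number of draws with $|\chi|>2^{-i}/4$ by $O(J^3\alpha)=o(1)$. If $\mathbb E|\chi|\ge\alpha$, use
$$\mathbb E|\chi|\le\alpha/2+\sum_{i=1}^J2^{1-i}\,\mathbb P(|\chi|>2^{-i}).$$
Some level has $\mathbb P(|\chi|>2^{-i})\ge2^i\alpha/(4J)$. That level misses all such arguments with probability at most $e^{-J/4}$. ∎

### D. A nearly Gaussian evolution

Given $x$, draw $b\sim\mathcal N(0,I)$. Observe $F_1(x,b)/B$, round the observation without bias to a sign $y$, and output $X(x)=yb$. Because $F_1$ is odd in $b$, this output has density $1+F_1(x,\cdot)/B\le2$ relative to $\mathcal N(0,I)$. Its mean is $G_1(x)/B$.

Talagrand's inequality [17] bounds the squared quadratic Wasserstein distance to $\mathcal N(0,I)$ by twice the relative entropy. Choosing optimal couplings measurably [18, Cor. 5.22], we may therefore write
$$X(x)=\xi+G_1(x)/B+\zeta.\tag{4}$$
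Conditionally on the past, $\xi$ is standard Gaussian, $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^2\le2$. The variables $\xi$ and $\zeta$ are used only in the analysis.

We now work in $\mathbb C^d$. Call a vector *white* if its real and imaginary parts are independent standard Gaussians. We apply $X$ and $G_1$ to the two parts separately, and define $D$ and $R$ by summing over the two parts. Lemma V.2 remains valid, and (4) holds with white $\xi$ and $\mathbb E|\zeta|^2\le4$.

Set
$$w=\frac{\epsilon}{2L},\quad\kappa=\frac{\epsilon}{L^{14}},\quad\beta=\sqrt{1-\kappa^2},\quad h=\frac{\kappa}{2B\beta},\quad m=\Big\lceil\frac{4\pi}{hw}\Big\rceil,\quad n=4L(m-1).$$
These choices give
$$nh=O(L^2/\epsilon),\qquad n\kappa^2=O(L^{-10}),\qquad n=O(L^{18}/\epsilon^2).\tag{5}$$
A *run* from $z_0$ uses $2n$ episodes to compute
$$z_{t+1}=\beta z_t+\mathrm i\kappa X(z_t),\qquad0\le t<n.$$

We compare it with a reference process. This starts from a white vector $Z_0$, determined before the run, and follows
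$$Z_{t+1}=UZ_t+\mathrm i\kappa\xi_t,\qquad U=\beta e^{\mathrm ihH}.$$
Since $e^{\mathrm ihH}$ is unitary, every $Z_t$ is white, whatever $H$ is. Put $\Delta_t=z_t-Z_t$ and
$$\Xi=\max_{t\le n}\Big|\kappa\sum_{s<t}U^{-1-s}\zeta_s\Big|+\sum_{t<n}\Big(4hR(Z_t)+h^2(1+|HZ_t|)\Big).$$
Doob's inequality, $\beta^{-2n}\le2$, (1) and (5) give
$$\mathbb E\Xi=O\big(\kappa\sqrt n+nhL\eta+nh^2\big)=O(L^{-5}).\tag{6}$$

**Lemma V.4.** *Suppose $\Xi\le L^{-3}$ and $1+|\Delta_0|\le2^{2L-1}$. For every $t\le n$ such that $4h\sum_{s<t}D(z_s)\le L^{-3}$,*
$$|\Delta_t-U^t\Delta_0|\le4L^{-3}(1+|\Delta_0|).$$

*Proof.* By (4), $\Delta_{s+1}=U\Delta_s+\mathrm i\kappa\zeta_s+E_s$, where
$$E_s=\mathrm i\beta h\big(2G_1(z_s)-Hz_s\big)+\beta\big(I+\mathrm ihH-e^{\mathrm ihH}\big)z_s.$$
Argue by induction on $t$. For $s<t$, the induction hypothesis gives $1+|\Delta_s|\le2(1+|\Delta_0|)\le2^{2L}$. Lemma V.2 and $\|H\|\le1$ then imply
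$$|E_s|\le(1+|\Delta_s|)\Big(4hD(z_s)+4hR(Z_s)+h^2(1+|HZ_s|)\Big).$$
Unrolling the recursion and using $\|U\|\le1$ bounds $|\Delta_t-U^t\Delta_0|$ by $2(1+|\Delta_0|)\big(\Xi+4h\sum_{s<t}D(z_s)\big)$. ∎

### E. Amplifying the top of the spectrum

Fix a threshold $\tau\in[\epsilon/2,2]$.

**Lemma V.5.** *There is a polynomial $p(\omega)=\sum_{t=0}^np_te^{\mathrm it\omega}$ with $p(0)=0$, $|p|\le2$ and $\sum|p_t|=O(L)$, such that*
$$|p(h\lambda)|\le\eta|\lambda|\quad(-1\le\lambda\le\tau),\qquad|p(h\lambda)|\ge2-\eta\quad(\tau+w\le\lambda\le1).$$

*Proof.* Let $\mathcal K$ be the probability density on the circle proportional to
$$\Big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big)^{4L}.$$
This expression is a nonnegative trigonometric polynomial of degree $n/2$ with value 1 at zero, so its integral is at least $2\pi/(n+1)$. It is at most $2^{-4L}$ when $hw/2\le|\omega|\le\pi$. Hence $\mathcal K\le\eta/(8\pi)$ in that range.

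Let $\psi$ be the convolution of $\mathcal K$ with the indicator of the arc $[h(\tau+w/2),2]$. Then $0\le\psi\le1$, and its $j$-th Fourier coefficient is at most $1/|j|$ in modulus for $j\ne0$. The bound on $\mathcal K$ gives $\psi(0)\le\eta/4$, and $\psi(h\lambda)\ge1-\eta/4$ for $\tau+w\le\lambda\le1$. Since $\psi'$ is a difference of two translates of $\mathcal K$, also $|\psi'|\le\eta/(8\pi)$ on $[-h,h\tau]$. Take $p(\omega)=2e^{\mathrm in\omega/2}(\psi(\omega)-\psi(0))$. ∎

Put $P=p(hH)$ and $k_t=\beta^{-t}p_t$, so that $\sum k_tU^t=P$ and $\sum|k_t|=O(L)$. Combining a reference process with the weights $k_t$ applies $P$ to its starting point. It also adds noise whose covariance depends on the unknown $H$. A second run removes this dependence exactly.

**Lemma V.6.** *There are weights $k'_0,\dots,k'_n$, not depending on $H$, with $\sum|k'_t|\le2$ and the following property. If $Z'$ is the reference process of a second run, started from a fresh white vector, then*
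$$W^+=\sum_tk_tZ_t-PZ_0+\sum_tk'_tZ'_t$$
*is white and independent of everything that precedes the two runs.*

*Proof.* The vector $W^+$ is a complex linear function of fresh independent white vectors. Its coordinates in an eigenbasis of $H$ are therefore independent circular Gaussians. Consider an eigenvalue $\lambda$, put $\omega=h\lambda$, and measure variances relative to a white coordinate. The first two terms together have variance
$$v(\omega)=\kappa^2\sum_{s<n}\Big|\sum_{t>s}k_t(\beta e^{\mathrm i\omega})^{t-1-s}\Big|^2=\sum_{|j|\le n}v_je^{\mathrm ij\omega}.$$
Here $\sum|v_j|\le n\kappa^2(\sum|k_t|)^2=o(1)$. The real trigonometric polynomial $\tilde v=\sum v_j\beta^{-|j|}e^{\mathrm ij\omega}$ thus has absolute coefficient sum at most $1/2$.

The Fejér–Riesz theorem gives
$$1-\tilde v(\omega)=\Big|\sum_{t=0}^nk'_te^{\mathrm it\omega}\Big|^2.$$
Choose the outer factor. It equals $\exp(l_0/2+\sum_{j\ge1}l_je^{\mathrm ij\omega})$, where $l_j$ are the Fourier coefficients of $\log(1-\tilde v)$. The series of the logarithm gives $\sum|l_j|\le\log2$, so $\sum|k'_t|\le2$.

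The last term of $W^+$ has variance
$$\sum_{t,s}k'_t\overline{k'_s}\,\beta^{|t-s|}e^{\mathrm i(t-s)\omega}=1-v(\omega).$$
It is independent of the other terms, and the variances add to one. ∎

A *stage* with input $z$ performs one run from $z$ and another from a fresh white $z'_0$. It outputs $\sum k_tz_t+\sum k'_tz'_t$. Starting from a white $z^{(0)}$, perform $L$ successive stages, with outputs $z^{(1)},\dots,z^{(L)}$. Let $\bar D$ be the average defect of the $4Ln$ real points at which $X$ was called.

For the analysis, set $W_0=z^{(0)}$. In the stage with input $z^{(\ell)}$, take $Z_0=W_\ell$ and $Z'_0=z'_0$, and set $W_{\ell+1}=W^+$. The vectors $W_\ell$ are independent and white.

Write $y_\ell=z^{(\ell)}-W_\ell$, so that $y_0=0$. If the conclusion of Lemma V.4 holds throughout both runs of the stage, then
$$y_{\ell+1}=Py_\ell+PW_\ell+e_\ell,\qquad|e_\ell|\le CL^{-2}(1+|y_\ell|),\tag{7}$$
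because $e_\ell=\sum k_t(\Delta_t-U^t\Delta_0)+\sum k'_t\Delta'_t$.

### F. The curvature test

Let $r(t)$ be the number of eigenvalues of $H$ larger than $t$.

**Lemma V.7.** *(a) If $r(\tau)=0$, then $\bar D\le6\epsilon^6$ with probability $1-o(1)$.*

*(b) If $1\le r(\tau)\le2r(\tau+w)$, then $\bar D\ge c\epsilon L^{-6}$ with probability at least $0.9$.*

*Proof.* By (6) and Markov's inequality, all $2L$ runs satisfy $\Xi\le L^{-3}$ except with probability $O(1/L)$. We discard this exceptional event in both parts.

(a) Lemma V.5 and (1) give $\|P\|_F\le\sqrt2\eta$. By Markov's inequality and a union bound, with probability $1-o(1)$ every $|PW_\ell|$ is at most $1/8$ and every reference point has $R\le\epsilon^6$.

On this event, we show by induction over time that $|y_\ell|\le1/2$, and that $|\Delta_t|\le1$ in every run. As long as these bounds hold, Lemma V.2 gives $D(z_t)\le6\epsilon^6$. Since $24nh\epsilon^6\le L^{-3}$, Lemma V.4 applies at the next time and gives $|\Delta_{t+1}|\le1/2+6L^{-3}\le1$. At the end of a stage, (7) gives $|y_{\ell+1}|\le\eta+1/8+O(L^{-2})\le1/2$. This closes the induction and proves (a).

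(b) Put $r=r(\tau+w)$. By (1), $1\le r\le8/\epsilon^2$. Let $\Pi$ be the projection onto the top $r$ eigenvectors of $H$, and define
$$y^*_\ell=\sum_{j<\ell}P^{\ell-j}W_j,\qquad S=\sum_{j<L}2^{-j-1}|PW_j|.$$
Since $\|P\|\le2$, we have $|y^*_\ell|\le2^\ell S$. We need three probability bounds.

First, $\|P\|_F^2\le8r+2\eta^2$, so $\mathbb ES\le5\sqrt r$. With probability at least $0.99$,
$$S\le500\sqrt r.\tag{8}$$

Second, $2^{-L}\Pi y^*_L$ has $r$ independent circular Gaussian coordinates, each of relative variance at least $(1-\eta/2)^{2L}\ge1/2$. The bound $\mathbb P(\chi^2_{2r}\le2r/100)\le(e/100)^r$ shows that, with probability at least $0.97$,
$$|\Pi y^*_L|\ge2^L\sqrt r/10.\tag{9}$$

Third, $\sum k_t\beta^t=p(0)=0$, so the input of a stage cancels from its output. Thus $z^{(L)}$ is a linear combination, with coefficients $O(L)$, of one white vector and $2n$ outputs of $X$. The real and imaginary parts of each output have density at most 2 relative to the Gaussian, so $\mathbb E|\Pi X|\le2\sqrt r$. Hence $\mathbb E|\Pi y_L|\le CnL\sqrt r\le\epsilon^{-3}\sqrt r$. As $2^L\ge\epsilon^{-4}$, with probability $1-o(1)$,
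$$|\Pi y_L|<2^L\sqrt r/20.\tag{10}$$

Assume (8)–(10), and suppose that every run satisfies $4h\sum_{t<n}D(z_t)\le L^{-3}$. Put $K_\ell=2^{-\ell}|y_\ell-y^*_\ell|$, so that $K_0=0$. As long as $K_\ell\le1+S$ and $\ell<L$,
$$1+|y_\ell|\le2^L(1+S)\le2^{2L-1}.$$
Lemma V.4 then applies, and (7) gives
$$K_{\ell+1}\le K_\ell+CL^{-2}(1+S+K_\ell).$$
By induction, $K_\ell\le\big((1+CL^{-2})^\ell-1\big)(1+S)$ for all $\ell\le L$. In particular $K_L=O(\sqrt r/L)$, which is incompatible with (9) and (10).

Some run therefore has total defect above $L^{-3}/(4h)$. By (5),
$$\bar D\ge\frac1{16L^4nh}\ge c\epsilon L^{-6}.\qquad∎$$

*Completion of the proof of Theorem III.1.* The test at threshold $\tau$ performs the $L$ stages and applies Lemma V.3 to the visited points, using fresh episodes. It raises an alarm if the defect is declared large. Its cost is $\tilde O(\epsilon^{-2})$. A majority of $O(\log L)$ repetitions has error probability at most $L^{-3}$ in both cases of Lemma V.7.

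Given $t\in[0,1]$, put $\tau_j=t+\epsilon/2+jw$ and run the test for $j=0,\dots,L-1$. If $\lambda^+\le t$, case (a) holds for every $j$. If $\lambda^+>t+\epsilon$, then
$$1\le r(\tau_L)\le r(\tau_0)\le8/\epsilon^2<2^L.$$
Some $j<L$ must then satisfy $r(\tau_j)\le2r(\tau_{j+1})$, which is case (b).

Except with probability $L^{-2}$, an alarm therefore implies $\lambda^+>t$, and the absence of an alarm implies $\lambda^+\le t+\epsilon$. Bisection over $t$ locates $\lambda^+$ within $\epsilon$ after $O(L)$ such decisions. The total is $\tilde O(\epsilon^{-2})$ episodes. Lemma III.2 extends this bound and that of Section V-B to $\Gamma$, and Section IV supplies the lower bounds. ∎

## VI. Conclusions

For Gaussian PGPE with bounded returns, the cost of curvature and Newton gain depends on how the episodes are collected. With on-policy data, the estimator of [1] already has the optimal rate, so no baseline can improve its worst-case order. One correlated batch helps only when $d$ exceeds about $\epsilon^{-2}$. Sequential sampling estimates both quantities with $\tilde O(\epsilon^{-2})$ episodes in every dimension, while finding the step still takes order $d/\epsilon^2$.

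The sequential estimator settles the rate but is not a practical algorithm, since its logarithmic factors are large and were not optimized. It also evaluates controllers that are not drawn from the upper-level distribution. We leave open the exact power of the logarithm, the number of batches needed to reach the sequential rate, and the extension to unbounded returns such as linear–quadratic costs.
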